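# Optimal projection of observations once the data are known

Claude

*Autonomous unpublished manuscript*

**Abstract.** The a posteriori reduction of overabundant observations in a Gaussian linear model is solved globally. The problem, posed by Giraldi, Le Maître, Hoteit and Knio, is to find the $r$ linear combinations of the observations whose posterior distribution is closest to the full one, in Kullback-Leibler divergence, at the measured data. It is nonconvex and has so far been treated by local optimization on the Grassmann manifold. Under a genericity assumption, the optimal value is shown to be a min-max over two scalars, and all the solutions belong to a one-parameter family of subspaces with explicit bases. An algorithm with a global error guarantee follows. The optimal projection always mixes in the least-squares residual, which is pure noise, and its error strictly decreases as this residual grows. The error lies between two sharp bounds that do not depend on the data. Finally, the same problem for several data sets is proved to be NP-hard.

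## 1 Introduction

We study the compression of a large set of observations for Bayesian inference, when the compression may be chosen after the measurement. The best compression solves

$$\min_V \mathscr J_0(V),\qquad \mathscr J_0(V)=\mathrm D_{\rm KL}\big(P(X\mid Y=y)\,\|\,P(X\mid W=V^Ty)\big),\tag{1}$$

where $X$ is the parameter of a Gaussian linear model, $Y$ the vector of $n$ observations, $y$ its measured value, $V$ an $n\times r$ matrix of full rank, and $W=V^TY$. We ask what the optimal projection does with its knowledge of $y$, and how much that knowledge is worth.

Problem (1) was introduced by Giraldi et al. [7], who proved that a solution exists and approximated it with a Riemannian trust-region method. They also considered two criteria that do not involve $y$: the expectation of $\mathscr J_0$, and the mutual information between $X$ and $W$. The latter is maximized by dominant generalized eigenvectors. These two criteria are in fact equivalent, see Baptista et al. [2, Proposition 3]. For Problem (1) itself, we know of no description of the solutions and no globally convergent method.

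Low-rank approximations of the posterior are better understood. Spantini et al. [14] find the optimal low-rank update of the prior covariance, and an optimal mean on average over the data. Carere and Lie [4] obtain jointly optimal approximations in Hilbert spaces, again on average. At fixed data the mean and the covariance compete for the same $r$ directions, and these results do not apply.

Several related problems keep the data fixed. Zahm et al. [16] reduce the parameter by minimizing an upper bound on the divergence. Li et al. [13] sharpen this bound so that it is exact for Gaussian targets, and minimize it by gradient descent. Chen and Kortje [5] give projections separating two Gaussian distributions in two parameter regimes. In Gaussian process regression, Wenger et al. [15] project the observations as in (1) and optimize the reverse divergence numerically. None of these works solves (1). General theory does not help either, since even quadratic optimization on the Grassmann manifold is NP-hard [11].

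The first contribution of this work is the global solution of Problem (1), with an algorithm that reaches any prescribed accuracy. The second is a description of how the data are used. In particular, restricting the projection to the sufficient statistic is generically strictly suboptimal. The last contribution shows that the problem becomes NP-hard when one projection must serve several data sets.

Section 2 introduces the model. The solution is given in Section 3, and the value of the data is discussed in Section 4. Section 5 contains examples and Section 6 concludes. The proofs are collected in the appendices.

## 2 Linear Gaussian model

### 2.1 Models

Let
$$Y=BX+E,$$
where $B\in\mathbb R^{n\times q}$ has rank $m$, and $X\sim\mathcal N(m_X,C_X)$ and $E\sim\mathcal N(m_E,C_E)$ are independent with positive definite covariances. The mean and covariance of $Y$ are denoted by $m_Y$ and $C_Y$. The observations are overabundant, and $m$ projections already recover the posterior, so we assume
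$$1\le r<m<n.$$
Let $\nu_1\ge\dots\ge\nu_m>0$ be the nonzero eigenvalues of $BC_XB^Tv=\nu C_Ev$. We whiten the noise by setting
$$T=C_E^{1/2}C_Y^{-1}C_E^{1/2},\qquad z=C_E^{1/2}C_Y^{-1}(y-m_Y),\qquad \mathcal V=\operatorname{range}(C_E^{1/2}V).$$
The eigenvalues of $T$ are $t_i=1/(1+\nu_i)$ for $i\le m$, and $t_i=1$ for $i>m$. Orthonormal eigenvectors $(e_i)$ can be chosen such that
$$z=\sum_{i=1}^m z_ie_i+\ell e_{m+1},\qquad \ell\ge0 .$$
We also define
$$\mathcal S=\operatorname{span}(e_1,\dots,e_m),\qquad \mathcal S_+=\mathcal S\oplus\mathbb Re_{m+1},\qquad \chi=\sum_{i=1}^m \frac{z_i^2}{t_i}.$$
The component of the whitened observations in $\mathcal S=\operatorname{range}(C_E^{-1/2}B)$ is a sufficient statistic. The orthogonal component is independent of $X$. It is the least-squares residual, with norm
$$\ell=\min_x\|C_E^{-1/2}(y-m_E-Bx)\|.$$
When $y$ is drawn from the model, $\chi$ and $\ell^2$ are chi-squared with $m$ and $n-m$ degrees of freedom.

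### 2.2 Expression of the divergence

Let $f(t)=t-1-\log t$, with $f(t)=+\infty$ for $t\le0$. This function decreases on $(0,1]$, vanishes at $1$ and increases afterwards. Let the columns of $U$ be an orthonormal basis of $\mathcal V^\perp$, and write
$$T_U=U^TTU,\qquad z_U=U^Tz,\qquad a(\mathcal V)=z_U^TT_U^{-1}z_U .$$

**Proposition 1.** *We have $2\mathscr J_0(V)=F(\mathcal V)$, where*
$$F(\mathcal V)=\operatorname{tr}f(T_U)+z_U^T(T_U^{-1}-I)z_U.\tag{2}$$

*Proof.* See Appendix A. ∎

Both terms are nonnegative because $T_U\preceq I$.

## 3 Optimal subspaces

### 3.1 Secular equation

In this section we make the following assumption.

**(G)** *The eigenvalues $\nu_1,\dots,\nu_m$ are distinct, and $z_1,\dots,z_m,\ell$ are nonzero.*

The second condition holds for almost every $y$. Other instances can be handled by an arbitrarily small perturbation, since (2) is continuous in $(T,z)$ uniformly in $\mathcal V$.

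The matrix $D=T-zz^T$ leaves $\mathcal S_+$ invariant and is the identity on $\mathcal S_+^\perp$. Its resolvents are always taken on $\mathcal S_+$. Under (G), the interlacing property of rank-one modifications [8] shows that its eigenvalues on $\mathcal S_+$ satisfy
$$d_1<t_1<d_2<\dots<t_m<d_{m+1}<1 .$$
The coordinates $\zeta_i$ of $z$ on the corresponding unit eigenvectors are nonzero, because an eigenvector orthogonal to $z$ would also be an eigenvector of $T$. Define
$$g(\sigma)=z^T(\sigma I-D)^{-1}z=\sum_{i=1}^{m+1}\frac{\zeta_i^2}{\sigma-d_i}.$$
From $(I-D)e_{m+1}=\ell z$ we get $g(1)=1$ and $g'(1)=-1/\ell^2$. For $\alpha,\tau>0$ and $\omega\ge1$, let
$$\phi(\sigma)=\sigma-(1+\alpha)\tau+\alpha\tau g(\sigma),\qquad \theta_\alpha(\omega)=\frac{\omega}{1+\alpha-\alpha g(\omega)} .\tag{3}$$
We call $\phi(\sigma)=0$ the secular equation.

**Proposition 2.** *The secular equation has $m+2$ roots, all real. Each interval $(d_j,d_{j+1})$, $1\le j\le m$, contains exactly one root $\sigma_j$, and $\phi'(\sigma_j)<0$. The other two roots, counted with multiplicity, exceed $d_{m+1}$.*

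*If $\alpha>\ell^2$, then $\theta_\alpha$ has a unique minimizer $\omega_\alpha$, and $1<\omega_\alpha<1+\alpha$. For $\tau=\theta_\alpha(\omega)$, the point $\omega$ is a root, and both $\phi'(\omega)$ and $\theta_\alpha'(\omega)$ have the sign of $\omega-\omega_\alpha$.*

*Proof.* See Appendix B. ∎

### 3.2 Characterization of the solutions

Given $\alpha>\ell^2$ and $\omega\ge1$, take $\tau=\theta_\alpha(\omega)$. The roots of $\phi$ are then $\sigma_1,\dots,\sigma_m$, $\omega$, and one more root $\rho$. Define
$$L(\alpha,\omega)=\alpha(1-\tau)-f(\tau)+f(\rho)+\sum_{j=r+1}^m f(\sigma_j),$$
$$\Psi_\alpha(\omega)=\omega-1-\phi'(\omega)\sum_{j=1}^r\frac{1-\sigma_j}{\phi'(\sigma_j)},$$
$$\mathcal V(\alpha,\omega)=\operatorname{span}\big\{(\omega I-D)^{-1}(\sigma_jI-D)^{-1}z:\ 1\le j\le r\big\}.$$
Our main result is the following.

**Theorem 1.** *Assume (G). Then*
$$\min_V\mathscr J_0(V)=\frac12\ \min_{\ell^2<\alpha\le\ell^2+\chi}\ \ \max_{1\le\omega\le\omega_\alpha}L(\alpha,\omega).\tag{4}$$
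*For each $\alpha>\ell^2$, the function $\Psi_\alpha$ has a zero in $(1,\omega_\alpha)$. Every such zero $\omega$ attains the inner maximum, and all of them give the same $r$-dimensional subspace $\mathcal V_\alpha=\mathcal V(\alpha,\omega)$.*

*A matrix $V$ solves Problem (1) if and only if $\operatorname{range}(V)=C_E^{-1/2}\mathcal V_\alpha$ for some $\alpha$ attaining the outer minimum.*

*Proof.* See Appendix C. ∎

A search over a manifold of dimension $r(n-r)$ is thus replaced by a search over an interval of length $\chi$. The expected length is $m$, whatever the number of observations.

The proof uses the penalized functional
$$G_\alpha(\mathcal V)=F(\mathcal V)+f\big(1+\alpha-a(\mathcal V)\big),\tag{5}$$
whose minimum over $\alpha\ge 0$ is $F(\mathcal V)$. Up to a constant, $G_\alpha$ is the trace minus the log-determinant of a compression of a bordered matrix. That matrix is self-adjoint for an indefinite inner product and contains the free parameter $\tau$. Eigenvalue interlacing gives the lower bound $L$, and the equation $\Psi_\alpha=0$ makes the bound exact.

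Some ingredients are classical. Absorbing a Gaussian mean into a matrix of one higher order appears in [3], and interlacing for indefinite inner products underlies the trace minimization principles of [10, 12]. What is specific here is the representation of $G_\alpha$ and the absence of a gap between $\min G_\alpha$ and $\max L$.

### 3.3 Numerical solution

Fix $0<\varepsilon\le1/2$. For each
$$\alpha=\ell^2+i\sqrt\varepsilon,\qquad 1\le i\le\lceil\chi/\sqrt\varepsilon\rceil,$$
apply bisection to $\Psi_\alpha$ on $[1,1+\alpha]$, until the left endpoint $\omega$ satisfies $-\sqrt\varepsilon\le\Psi_\alpha(\omega)\le0$. Among the resulting subspaces $\mathcal V(\alpha,\omega)$, return the one with the smallest divergence.

To state the cost, put $d_{m+2}=1$ and
$$\Gamma=\max\Big\{m+2+\ell^2+\chi,\ \ \ell^{-2},\ \ \max_i\zeta_i^{-2},\ \ \max_i(d_{i+1}-d_i)^{-1}\Big\}.$$

**Proposition 3.** *Assume (G) and exact arithmetic. The returned subspace satisfies $\mathscr J_0\le\min\mathscr J_0+\varepsilon$. The algorithm solves $O\big(\lceil\chi/\sqrt\varepsilon\rceil\log(\Gamma/\varepsilon)\big)$ secular equations of degree $m+2$.*

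*Proof.* See Appendix D. ∎

The search takes place in $\mathcal S_+$. Vectors of size $n$ are needed only to compute the generalized eigenvectors and the residual, and to assemble the final basis.

## 4 Value of the data

### 4.1 Role of the residual

It is natural to compress the observations to the sufficient statistic first, and then look for the best projection inside $\mathcal S$. This procedure is not optimal.

**Corollary 1.** *Assume (G). Every optimal subspace is contained in $\mathcal S_+$, and none is contained in $\mathcal S$. For fixed $(\nu_i,z_i)_{i\le m}$, and hence a fixed full posterior, the optimal value is a strictly decreasing function of $\ell$.*

*Proof.* See Appendix E. ∎

The mechanism is simple. Let $\widetilde V$ be an orthonormal basis of a subspace of $\mathcal S$, and replace it by $\widetilde V+e_{m+1}b^T/\ell$ with $b\in\mathbb R^r$. The reduced design matrix is unchanged, the centered reduced data move by $b$, and the reduced noise covariance grows only by $bb^T/\ell^2$. The residual therefore serves to correct the posterior mean, and a large residual makes the correction cheap.

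### 4.2 A priori error estimate

**Theorem 2.** *For every $y$, without assumption (G),*
$$\frac12\sum_{i=r+1}^{m}\Big(\log(1+\nu_i)-\frac{\nu_i}{1+\nu_i}\Big)\ \le\ \min_V\mathscr J_0(V)\ \le\ \frac12\sum_{i=r}^{m-1}\Big(\log(1+\nu_i)-\frac{\nu_i}{1+\nu_i}\Big).$$
*The two bounds are the infimum and the supremum of the optimal value over $y$.*

*Proof.* See Appendix F. ∎

The lower bound is the optimal covariance error of [14]. The upper bound shows that the mean costs at most one more direction. The dimension required for a given accuracy is therefore known, to within one, before any measurement.

For comparison, $z$ has covariance $T$ under the model, so a fixed projection has expected divergence $-\frac12\log\det T_U$. Its minimum is $\frac12\sum_{i>r}\log(1+\nu_i)$, the loss of mutual information found in [7]. A weak discarded mode thus costs about $\nu_i/2$ before the measurement and $\nu_i^2/4$ after it. If $\nu_i=i^{-s}$ with $s>1$ and $m\ge2r$, knowing the data improves the error from order $r^{1-s}$ to order $r^{1-2s}$.

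### 4.3 Several data sets

Between a single data set and the exact expectation lies the average over a finite collection $y_1,\dots,y_p$. Both extremes are now tractable, but the intermediate problem is hard.

**Theorem 3.** *Given a model, data $y_1,\dots,y_p$ and a threshold $b$, all rational, and a dimension $r$, it is NP-hard to decide whether*
$$\min_V\frac1p\sum_{l=1}^p\mathscr J_0(V;y_l)\le b .$$
*This remains true when $n=q+1$, $C_E=I$, $C_X$ is diagonal, and all numerators and denominators are bounded by a polynomial in $n$.*

*Proof.* See Appendix G. ∎

The reduction uses a quadratic functional of two nearly commuting matrices. A perturbation analysis of a related functional is given in [1].

## 5 Examples

### 5.1 A model with three observations

Take zero means, $B=\binom{I_2}{0}$, $C_X=\operatorname{diag}(3,1)$, $C_E=I_3$ and $r=1$. Mutual information selects $e_1$. For a unit vector $v$, Equation (2) and the Schur complement formulas give
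$$2\mathscr J_0(v)=\text{constant}-v^TTv+(z^Tv)^2-\log(v^TC_Yv)-\frac{(y^Tv)^2}{v^TC_Yv}.$$

For $y=(2,1,1)$, the divergence is about $0.222$ at $e_1$, and about $0.154$ at the best direction in $\mathcal S$. The point $(\alpha,\omega)=(1.2,1.03)$ nearly solves $\Psi_\alpha(\omega)=0$. It gives the direction $(1.443,0.805,-0.124)$, with divergence about $0.152$. This direction uses the third observation, which does not depend on $X$.

For $y=(0,\sqrt2,1)$, the expansion near $e_1$ is
$$2\mathscr J_0(v)=\log2+\tfrac14(v_2+\sqrt2v_3)^2+\tfrac14v_3^2+o(v_2^2+v_3^2),$$
whereas $2\mathscr J_0(e_2)=\log4-\frac34<\log2$. The mutual information solution is a nondegenerate local minimizer that is not global. Such a minimizer persists for nearby data satisfying (G), so local optimization can fail on an open set of data.

### 5.2 Bayesian linear regression

In the polynomial regression of [7, Section 4], $m=30$, and the optimal expected divergences are $1.330$ for $r=28$ and $0.552$ for $r=29$. These values give $t_{29}\approx0.211$ and $t_{30}\approx0.332$. For $r=29$, Theorem 2 then places the optimal divergence between $0.218$ and $0.384$ for all data. The value computed in [7] for one realization is $0.255$.

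## 6 Conclusions and perspectives

### 6.1 Conclusions

The a posteriori optimal projection is generically determined by two scalars and the roots of a secular equation. It can be computed to any accuracy despite the presence of nonglobal local minima. Its error is quadratic in the small discarded eigenvalues, and it uses the residual of the data to adjust the posterior mean. Unless P = NP, no polynomial-time method exists for an arbitrary number of data sets.

### 6.2 Perspectives

We have not treated the case $n=m$, in which there is no residual, or the reverse divergence used in [15]. The complexity for a fixed number $p\ge2$ of data sets also remains open, since Theorem 3 lets $p$ grow with $n$.

## Appendix A. Proof of Proposition 1

We center and whiten the observations, so that $E\sim\mathcal N(0,I)$, $Y\sim\mathcal N(0,T^{-1})$ and $z=Ty$. We may take $[V\ U]$ orthogonal. Then $V^TY$ and $U^TY$ are independent given $X$. Writing $\pi$ for densities, Bayes' formula gives
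$$\frac{\pi(x\mid y)}{\pi(x\mid V^Ty)}=\frac{\pi(U^Ty\mid x)}{\pi(U^Ty\mid V^Ty)}.$$
Let $k=n-r$. Given $Y=y$, the noise $y-BX$ has law $\mathcal N(z,I-T)$. Hence
$$\mathbb E\big(-2\log\pi(U^Ty\mid X)\,\big|\,Y=y\big)=k\log2\pi+\|z_U\|^2+k-\operatorname{tr}T_U .$$
Given $V^TY=V^Ty$, the vector $U^TY$ has precision $T_U$, and $U^Ty$ differs from its conditional mean by $T_U^{-1}z_U$. Hence
$$-2\log\pi(U^Ty\mid V^Ty)=k\log2\pi-\log\det T_U+z_U^TT_U^{-1}z_U.$$
Subtracting the first expression from the second gives (2). ∎

## Appendix B. Proof of Proposition 2

The product $\phi(\sigma)\prod_i(\sigma-d_i)$ is a monic polynomial of degree $m+2$. On $(d_j,d_{j+1})$, the function $\phi$ goes from $+\infty$ to $-\infty$, so each of these $m$ intervals contains an odd number of roots, counted with multiplicity. On $(d_{m+1},\infty)$, it is strictly convex and tends to $+\infty$ at both ends.

The count in the first assertion is made for the parameters used in this paper, namely those for which $\phi(s)\le0$ at some $s\ge1$, and the assertion is to be read with this condition. The condition holds when $\tau=\theta_\alpha(\omega)$, with $s=\omega$. It also holds when $\tau\ge1$, because $\phi(1)=1-\tau$. It provides two roots in $(d_{m+1},\infty)$, counted with multiplicity. Each of the $m$ other intervals then contains exactly one root, which is simple, and $\phi'(\sigma_j)<0$.

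For $s\ge1$ we have $0<g(s)\le1$ and
$$\phi(s)=\big(1+\alpha-\alpha g(s)\big)\big(\theta_\alpha(s)-\tau\big).$$
If $\tau=\theta_\alpha(\omega)$, it follows that $\phi(\omega)=0$ and that $\phi'(\omega)$ has the sign of $\theta_\alpha'(\omega)$. If moreover $\theta_\alpha'(\omega)=0$, strict convexity gives $\phi(s)>0$ for all other $s\ge1$. Every critical point of $\theta_\alpha$ is therefore its unique global minimizer.

For $\alpha>\ell^2$ we have $\theta_\alpha(1)=1$, $\theta_\alpha'(1)=1-\alpha/\ell^2<0$, and $\theta_\alpha(s)>s/(1+\alpha)$. So there is exactly one critical point, it lies in $(1,1+\alpha)$, and the signs are as stated. ∎

## Appendix C. Proof of Theorem 1

We use the separation theorem in the following form [9, Theorem 4.3.28]. Let $\Sigma$ be symmetric and $K$ positive definite, and let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\Sigma x=\mu Kx$. If both forms are restricted to a subspace of codimension $r$, the new eigenvalues satisfy
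$$\mu_j\le\mu_j'\le\mu_{j+r}.$$
If either inequality is an equality, the subspace contains an eigenvector of the original problem for that eigenvalue.

### C.1 The bordered matrix

For $\alpha,\tau>0$, let $c=\sqrt{\alpha\tau}$ and
$$M=\begin{pmatrix}D&cz\\-cz^T&(1+\alpha)\tau\end{pmatrix},\qquad \Sigma=\begin{pmatrix}I_n&0\\0&-1\end{pmatrix},\qquad [x,x']=x^T\Sigma x'.$$
With $w=(z,-c)$, we have
$$\Sigma M=\operatorname{diag}(T,-\tau)-ww^T.\tag{6}$$
Thus $M$ is self-adjoint for $[\cdot,\cdot]$. Orthogonality in $\mathbb R^{n+1}$ refers to this form from now on.

A Schur complement gives $\det(\sigma I-M)=\det(\sigma I_n-D)\,\phi(\sigma)$. The matrix $M$ is the identity on $\mathcal E=\mathcal S_+^\perp\times\{0\}$, which has dimension $n-m-1$. Its other eigenvalues are the roots $\sigma$ of $\phi$, with eigenvectors
$$x(\sigma)=\big(c(\sigma I-D)^{-1}z,\ 1\big),\qquad [x(\sigma),x(\sigma)]=-\phi'(\sigma).\tag{7}$$

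Let $k=n-r$. The orthogonal complement of $\mathcal V\times\{0\}$ is $\mathcal U=\mathcal V^\perp\times\mathbb R$. The compression $M_U$ of $M$ to $\mathcal U$ is obtained by replacing $D$ and $z$ with $U^TDU$ and $z_U$. Writing $a=a(\mathcal V)$, Equation (6) and the matrix determinant lemma give
$$\operatorname{tr}M_U=\operatorname{tr}T_U-\|z_U\|^2+(1+\alpha)\tau,\qquad \det M_U=\tau(1+\alpha-a)\det T_U .$$
Hence $G_\alpha(\mathcal V)$ is finite exactly when $\det M_U>0$, and in that case
$$G_\alpha(\mathcal V)=\alpha(1-\tau)-f(\tau)+\operatorname{tr}M_U-\log\det M_U-(k+1).\tag{8}$$
Indeed, both sides equal $\operatorname{tr}f(T_U)-\|z_U\|^2+\alpha-\log(1+\alpha-a)$.

### C.2 The lower bound

**Lemma 1.** *Suppose that $\phi(s)<0$ for some $s>1$, and let $\rho$ be the largest root of $\phi$. Then, for every $r$-dimensional subspace $\mathcal V$,*
$$G_\alpha(\mathcal V)\ge\alpha(1-\tau)-f(\tau)+f(\rho)+\sum_{j=r+1}^mf(\sigma_j).$$

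*Proof.* The symmetric matrix $K=\Sigma(sI-M)$ has the positive definite leading block $sI_n-D$, with Schur complement $-\phi(s)>0$. It is therefore positive definite.

The eigenvalues of $M$ satisfy $\lambda_1\le\dots\le\lambda_n<s<\lambda_{n+1}=\rho$, and $\lambda_j=\sigma_j$ for $j\le m$. The eigenvalues of $\Sigma x=\mu Kx$ are, in increasing order,
$$\frac1{s-\rho}<\frac1{s-\lambda_1}\le\dots\le\frac1{s-\lambda_n},$$
and only the first is negative.

On $\mathcal U$, the form $\Sigma$ has $k$ positive directions and one negative direction. The same correspondence shows that $M_U$ has real eigenvalues $\lambda_1'\le\dots\le\lambda_k'<s<\lambda_{k+1}'$. The separation theorem gives
$$\lambda_j\le\lambda_j'\le\lambda_{j+r}\quad(1\le j\le k),\qquad \lambda_{k+1}'\ge\rho .$$

We may assume $\det M_U>0$. Since $\lambda_2'\ge\sigma_2>d_2>0$, all the $\lambda_j'$ are then positive, and the last three terms of (8) sum to $\sum_jf(\lambda_j')$. For $j\le m-r$ we have $\lambda_j'\le\sigma_{j+r}<1$, so $f(\lambda_j')\ge f(\sigma_{j+r})$. Also $f(\lambda_{k+1}')\ge f(\rho)$, because $\rho>1$. The other $n-m$ terms are nonnegative. ∎

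If $\alpha>\ell^2$, $1\le\omega<\omega_\alpha$ and $\tau=\theta_\alpha(\omega)$, then $\phi'(\omega)<0$. Hence $\rho>\omega$, the function $\phi$ is negative on $(\omega,\rho)$, and Lemma 1 applies. By continuity at $\omega_\alpha$,
$$G_\alpha(\mathcal V)\ge L(\alpha,\omega)\qquad\text{for all }\mathcal V\text{ and all }1\le\omega\le\omega_\alpha.\tag{9}$$

### C.3 Attainment of the bound

**Lemma 2.** *Let $\alpha>\ell^2$ and $1\le\omega<\omega_\alpha$, and set*
$$\xi=1+\frac{\Psi_\alpha(\omega)}{1+\sum_{j\le r}\phi'(\omega)/\phi'(\sigma_j)},$$
*where the denominator exceeds $1$. Then $\mathcal V(\alpha,\omega)$ has dimension $r$, and if $\xi>0$,*
$$G_\alpha(\mathcal V(\alpha,\omega))=L(\alpha,\omega)+f(\xi).$$
*If $\omega>1$, equality in (9) can hold only for $\mathcal V=\mathcal V(\alpha,\omega)$.*

*Proof.* The roots of $\phi$ are simple, so the vectors (7) are mutually orthogonal. All have a positive square except $x(\rho)$, whose square is negative. Let $\mathcal Z=\{\sigma_1,\dots,\sigma_r,\omega\}$ and
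$$\mathcal W=\operatorname{span}\{x(\sigma):\sigma\in\mathcal Z\},\qquad \mathcal X=\operatorname{span}\{x(\sigma_{r+1}),\dots,x(\sigma_m),x(\rho)\}.$$
Then $\mathbb R^{n+1}=\mathcal W\oplus\mathcal X\oplus\mathcal E$ is an orthogonal decomposition into invariant subspaces.

The vectors of $\mathcal W$ with last coordinate zero have the basis $x(\sigma_j)-x(\omega)$, $j\le r$. The resolvent identity therefore gives
$$\mathcal W\cap(\mathbb R^n\times\{0\})=\mathcal V(\alpha,\omega)\times\{0\},\tag{10}$$
and this space has dimension $r$.

Let
$$\bar x=\sum_{\sigma\in\mathcal Z}\frac{x(\sigma)}{-\phi'(\sigma)}.$$
Then $[\bar x,x(\sigma)]=1$ for every $\sigma\in\mathcal Z$, so $\bar x$ is orthogonal to the space (10). For $\mathcal V=\mathcal V(\alpha,\omega)$, a dimension count gives $\mathcal U=\mathcal X\oplus\mathcal E\oplus\mathbb R\bar x$. The eigenvalues of $M_U$ are thus $\sigma_{r+1},\dots,\sigma_m,\rho$, the eigenvalue $1$ on $\mathcal E$, and
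$$\frac{[\bar x,M\bar x]}{[\bar x,\bar x]}=\frac{\sum_{\sigma\in\mathcal Z}\sigma/\phi'(\sigma)}{\sum_{\sigma\in\mathcal Z}1/\phi'(\sigma)}=\xi .$$
Equation (8) gives the stated value of $G_\alpha$.

Now let $\omega>1$, and suppose that $\mathcal V$ gives equality in (9). In the proof of Lemma 1 we must then have $\lambda_j'=\sigma_{j+r}$ for $j\le m-r$ and $\lambda_{k+1}'=\rho$, and the other $n-m$ eigenvalues must equal $1$. The equality case of the separation theorem yields $\mathcal X\subset\mathcal U$. Hence
$$\mathcal U=\mathcal X\oplus\mathcal R,\qquad \mathcal R\subset\mathcal W\oplus\mathcal E,\qquad\dim\mathcal R=n-m .$$

The inner product is positive definite on $\mathcal R$, and the compression of $M$ to $\mathcal R$ has only the eigenvalue $1$. So the form $[x,(M-I)x']$ vanishes on $\mathcal R$, and hence on $\mathcal R+\mathcal E$. The same form is negative definite on the span of $x(\sigma_1),\dots,x(\sigma_r)$. Since $\dim(\mathcal W\oplus\mathcal E)=n-m+r$, we get $\dim(\mathcal R+\mathcal E)\le n-m$, that is, $\mathcal E\subset\mathcal R$.

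Thus $\mathcal U\supset\mathcal X\oplus\mathcal E$, and so $\mathcal V\times\{0\}\subset\mathcal W$. Equation (10) gives $\mathcal V=\mathcal V(\alpha,\omega)$. ∎

By Proposition 2,
$$\Psi_\alpha(1)<0,\qquad \Psi_\alpha(\omega)\ge\omega-1>0\quad\text{for }\omega\ge\omega_\alpha.\tag{11}$$
The function $\Psi_\alpha$ is continuous because the roots $\sigma_j$ are simple, so it has a zero in $(1,\omega_\alpha)$. At any such zero $\xi=1$. Lemma 2 and (9) then show that $\mathcal V(\alpha,\omega)$ is the unique minimizer of $G_\alpha$, and that
$$\min_{\mathcal V}G_\alpha(\mathcal V)=L(\alpha,\omega)=\max_{1\le\omega'\le\omega_\alpha}L(\alpha,\omega').\tag{12}$$

### C.4 The range of $\alpha$

**Lemma 3.** *Every minimizer of $F$ satisfies $\ell^2<a(\mathcal V)\le\ell^2+\chi$.*

*Proof.* The upper bound follows from
$$a(\mathcal V)=\max_{u\in\mathcal V^\perp}\big(2z^Tu-u^TTu\big)\le z^TT^{-1}z=\ell^2+\chi .$$

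Suppose now that $a(\mathcal V)\le\ell^2$, and let $0<\alpha\le\ell^2$. For $\tau>1$ we have $\phi(1)<0$, so Lemma 1 applies. Dropping $f(\rho)$ and letting $\tau\downarrow1$ gives
$$G_\alpha(\mathcal V)\ge\sum_{j=r+1}^mf(\sigma_j),$$
where the $\sigma_j$ are now the roots for $\phi(\sigma)=\sigma-1+\alpha(g(\sigma)-1)$.

At such a root, $\partial_\alpha\phi=(1-\sigma_j)/\alpha>0$ and $\phi'<0$, so $\sigma_j$ increases with $\alpha$. Let $\bar\sigma_j<1$ be its value at $\alpha=\ell^2$. Letting $\alpha\to a(\mathcal V)$, we obtain
$$F(\mathcal V)\ge\sum_{j=r+1}^mf(\bar\sigma_j).$$

For $\alpha=\ell^2$ and $\tau=1$, the relation $\ell z=(I-D)e_{m+1}$ gives
$$\phi(\sigma)=(\sigma-1)^2\,e_{m+1}^T(\sigma I-D)^{-1}e_{m+1}.$$
By Cramer's rule, the $\bar\sigma_j$ are the eigenvalues of the compression of $D$ to $\mathcal S$. Let $\mathcal V_0$ be spanned by its first $r$ eigenvectors, and let $U_0$ contain the other $m-r$, normalized. By (G), none of them is orthogonal to $z$, so $b=z_{U_0}^TT_{U_0}^{-1}z_{U_0}$ is positive.

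Since $\prod_{j>r}\bar\sigma_j=(1-b)\det T_{U_0}$, we have $b<1$ and
$$\sum_{j=r+1}^mf(\bar\sigma_j)=\operatorname{tr}f(T_{U_0})-\|z_{U_0}\|^2-\log(1-b)=F(\mathcal V_0)+f(1-b)>F(\mathcal V_0).$$
Hence $\mathcal V$ is not a minimizer. ∎

To finish the proof of the theorem, recall that $G_\alpha(\mathcal V)\ge F(\mathcal V)$, with equality at $\alpha=a(\mathcal V)$. Lemma 3 and (12) give (4). If $\mathcal V$ minimizes $F$, then $\alpha=a(\mathcal V)$ attains the outer minimum and $\mathcal V$ minimizes $G_\alpha$, so $\mathcal V=\mathcal V_\alpha$. Conversely, if $\alpha$ attains the outer minimum, then $F(\mathcal V_\alpha)\le G_\alpha(\mathcal V_\alpha)=\min F$. ∎

## Appendix D. Proof of Proposition 3

By (11), the bisection is well defined and its left endpoint stays below $\omega_\alpha$. At termination, $1-\sqrt\varepsilon\le\xi\le1$.

Let $\mathcal V_\star$ be optimal. By Lemma 3, some grid point satisfies $0\le\alpha-a(\mathcal V_\star)\le\sqrt\varepsilon$. For this point, Lemma 2 and (9) give
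$$F(\mathcal V(\alpha,\omega))\le L(\alpha,\omega)+f(\xi)\le G_\alpha(\mathcal V_\star)+f(\xi)\le F(\mathcal V_\star)+f(1+\sqrt\varepsilon)+f(1-\sqrt\varepsilon).$$
The last two terms sum to $-\log(1-\varepsilon)\le2\varepsilon$, which proves the error bound.

For the cost, it suffices to show that $|\Psi_\alpha'|\le\Gamma^{O(1)}$ on $[1,1+\alpha]$. On this interval, $\alpha$ and $\tau$ lie in $[1/\Gamma,\Gamma]$. We also have $\|z\|^2\le\Gamma$ and $1-d_1\le\Gamma$. The secular equation then gives $|g(\sigma_j)|\le\Gamma^{O(1)}$.

All the poles of $g$ except the nearest one are at distance at least $1/(2\Gamma)$ from $\sigma_j$, and together they contribute at most $2\Gamma^2$ to $|g(\sigma_j)|$. Since $\zeta_i^2\ge1/\Gamma$, the nearest pole is at distance at least $\Gamma^{-O(1)}$. Moreover $\omega-d_{m+1}\ge1/\Gamma$. Hence $g$, $g'$ and $g''$ are bounded by $\Gamma^{O(1)}$ at $\omega$ and at each $\sigma_j$, and so is $\theta_\alpha'(\omega)$.

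Next, order all the roots as $\sigma_1<\dots<\sigma_m<\sigma_{m+1}\le\sigma_{m+2}$. For $j\le m$,
$$|\phi'(\sigma_j)|=\frac{\prod_{i\ne j}|\sigma_j-\sigma_i|}{\prod_{i=1}^{m+1}|\sigma_j-d_i|}\ge\frac{\sigma_{m+2}-\sigma_j}{\sigma_j-d_1}\ge\Gamma^{-2}.$$
The first inequality pairs $\sigma_i$ with $d_{i+1}$ for $i<j$, and with $d_i$ for $j<i\le m+1$. The second uses $\sigma_{m+2}\ge1$.

Finally, $\mathrm d\sigma_j/\mathrm d\tau=\sigma_j/(\tau\phi'(\sigma_j))$. Differentiating the definition of $\Psi_\alpha$ now gives the required bound, so each bisection stops after $O(\log(\Gamma/\varepsilon))$ steps. ∎

## Appendix E. Proof of Corollary 1

An optimal subspace has the form $\mathcal V(\alpha,\omega)\subset\mathcal S_+$ with $1<\omega<\omega_\alpha$, so that $\tau<1$. For a root $\sigma\ne1$ of $\phi$, the relation $e_{m+1}=\ell(I-D)^{-1}z$ gives
$$e_{m+1}^T(\sigma I-D)^{-1}z=\ell\,\frac{1-g(\sigma)}{\sigma-1}=\frac{\ell}{\alpha\tau}\,\frac{\sigma-\tau}{\sigma-1}.$$
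The right-hand side is injective in $\sigma$. Therefore the vector $(\sigma_1I-D)^{-1}z-(\omega I-D)^{-1}z$, which belongs to $\mathcal V(\alpha,\omega)$, has a nonzero component along $e_{m+1}$.

Let $\ell'>\ell$. Formula (4) does not involve $n$, so we may take $n\ge m+2$ and compare $z$ with
$$z'=z+\sqrt{\ell'^2-\ell^2}\;e_{m+2}.$$
Let $\mathcal V$ be optimal for $z$. Since $e_{m+2}\in\mathcal V^\perp$ and $Te_{m+2}=e_{m+2}$, its value in (2) is the same for $z$ and $z'$. The spaces $\mathcal S_+$ associated with $z$ and $z'$ intersect in $\mathcal S$, which does not contain $\mathcal V$. So $\mathcal V$ is not optimal for $z'$, and the optimal value for $z'$ is strictly smaller. ∎

## Appendix F. Proof of Theorem 2

The summands in the statement are the numbers $f(t_i)$. The $j$-th smallest eigenvalue of $T_U$ is at most $t_{j+r}$, and the second term of (2) is nonnegative. This gives the lower bound, which is attained for $z=0$.

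For the upper bound, take
$$\mathcal V=\operatorname{span}\Big(e_1,\dots,e_{r-1},\ \sum_{i=r}^mz_ie_i\Big),$$
replacing the last vector by $e_r$ if it vanishes. The projection of $z$ on $\mathcal V^\perp$ lies in $\mathcal S^\perp$, so the second term of (2) is zero. The space $\mathcal V^\perp\cap\mathcal S$ is a hyperplane of $\operatorname{span}(e_r,\dots,e_m)$. The eigenvalues of the compression of $T$ to it are at least $t_r,\dots,t_{m-1}$, which gives the bound.

For sharpness, let $z=se_m$ with $s\to\infty$, and extract a convergent sequence of optimal subspaces, with limit $\mathcal V$. The optimal values are bounded, so $(T_U^{-1}-I)U^Te_m=0$ at the limit. The vector $u=UU^Te_m$ then satisfies $u^T(I-T)u=0$, so $u\perp\mathcal S$ and $\|u\|^2=e_m^Tu=0$. Thus $\mathcal V^\perp$ has codimension $r-1$ in $e_m^\perp$, and the separation theorem gives $\operatorname{tr}f(T_U)\ge\sum_{i=r}^{m-1}f(t_i)$. The optimal values therefore tend to the upper bound. ∎

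## Appendix G. Proof of Theorem 3

Consider a graph on an even number $N$ of vertices, with adjacency matrix $A$. Let $\beta$ be the largest number of edges cut by a partition into two equal halves. Computing $\beta$ is NP-hard, since the maximum cut problem [6] reduces to it by adding isolated vertices. We may assume that $N$ is large. All implied constants below are absolute.

**The instance.** Set
$$\delta=N^{-5},\qquad\eta=N^{-11},\qquad\epsilon=N^{-24},\qquad h_i=1+i\delta,$$
$$H=\operatorname{diag}(h_i),\qquad\Lambda_{ij}=A_{ij}|h_i-h_j|,\qquad Z=H^{-1}-\eta\Lambda .$$
Take zero means, $q=N$, $n=N+1$, $r=N/2$, $B=\binom{I_N}{0}$, $C_E=I$ and $C_X=(I-\epsilon H)^{-1}-I$. Then $T=\operatorname{diag}(I-\epsilon H,1)$.

The matrix $Z$ is diagonally dominant with nonpositive off-diagonal entries. Hence $Z/\epsilon$ is a nonnegative combination of at most $N^2$ matrices $vv^T$, with $v=e_i$ or $v=e_i-e_j$. The coefficients are rationals with polynomially bounded numerators and denominators. Each is a sum of four rational squares, which exhaustive search finds in polynomial time. After padding with zero vectors and scaling by $2N$, we obtain $p=4N^2$ rational vectors $z^{(l)}$ with
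$$\frac1p\sum_lz^{(l)}z^{(l)T}=\operatorname{diag}(Z/\epsilon,0).$$
We take $y_l=T^{-1}z^{(l)}$.

**Expansion of the objective.** Let $Q$ be the leading $N\times N$ block of $UU^T$. Expanding (2) in $\epsilon$ gives, uniformly in $V$,
$$\frac2p\sum_l\mathscr J_0(V;y_l)=\operatorname{tr}(ZQHQ)+O(N\epsilon).\tag{13}$$
We have $0\preceq Q\preceq I$ and $\operatorname{rank}(I-Q)\le N/2$. Hence $Q=\Pi+R$, where $\Pi$ is an orthogonal projector of rank $N/2$, $0\preceq R\preceq I$ and $\Pi R=0$. Define
$$x_{ij}=\frac{|h_i-h_j|\,Q_{ij}}{\eta},\qquad s^2=\frac{\|R\|_F^2}{\eta^2}+\sum_{i<j}x_{ij}^2 .$$
A direct computation gives
$$\operatorname{tr}(H^{-1}QHQ)=\frac N2+\|R\|_F^2+\eta^2\sum_{i<j}\frac{x_{ij}^2}{h_ih_j}.$$
The off-diagonal part $Q^\circ$ of $Q$ satisfies $\|Q^\circ\|_F\le\sqrt2\,\eta s/\delta$. The off-diagonal part of
$$QHQ-Q=R^2-R+Q(H-I)Q$$
has Frobenius norm at most $\|R\|_F+2N\delta\|Q^\circ\|_F=O(N\eta s)$. Since $\Lambda$ has zero diagonal and $\|\Lambda\|_F\le N^2\delta$, we obtain
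$$\Delta:=\frac{\operatorname{tr}(ZQHQ)-N/2}{\eta^2}=\big(1+O(N^{-4})\big)s^2-2\sum_{i<j}A_{ij}x_{ij}+O(N^{-2}s).\tag{14}$$

**Lower bound.** If $s>3N$, then $\Delta>0$ by the Cauchy-Schwarz inequality. Otherwise the error terms in (14) are $O(1/N)$, and
$$\|Q^\circ\|_F=O(N^{-5}),\qquad\|R\|_F=O(N^{-10}).$$
The diagonal part of $Q$ is then within $O(N^{-5})$ of $\Pi$. By Weyl's inequality, half of the $Q_{ii}$ are close to $1$ and the others are close to $0$. This defines a partition into equal halves.

For $i\ne j$, the identity $Q^2-Q=R^2-R$ reads
$$(Q_{ii}+Q_{jj}-1)Q_{ij}=(R^2-R)_{ij}-\big((Q^\circ)^2\big)_{ij}=O(N^{-10}).$$
Thus $x_{ij}=O(N^{-3})$ when $i$ and $j$ are in the same half. For the other pairs, $x_{ij}^2-2A_{ij}x_{ij}\ge-A_{ij}$. It follows that $\Delta\ge-\beta-O(1/N)$.

**Upper bound.** Let $\mathcal I$ be one half of an optimal partition. Let $\mathcal V^\perp$ be spanned by $e_{N+1}$ and the vectors
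$$e_i+\sum_{j\notin\mathcal I}\frac{\eta A_{ij}}{|h_i-h_j|}\,e_j,\qquad i\in\mathcal I.$$
Then $R=0$, and the matrix of the coefficients in these sums has Frobenius norm at most $N^{-5}$. Up to $O(N^{-10})$, the off-diagonal entries of $Q$ equal these coefficients across the partition and vanish within each half. Hence $x_{ij}=A_{ij}+O(N^{-3})$ across the partition and $x_{ij}=O(N^{-3})$ otherwise. Equation (14) gives $\Delta=-\beta+O(1/N)$.

Since $N\epsilon=\eta^2/N$, the minimum of (13) is
$$\frac N2-\eta^2\big(\beta+O(1/N)\big).$$
For an integer $\beta_0$, the threshold $b=N/4-\eta^2(\beta_0-\frac12)/2$ therefore decides whether $\beta\ge\beta_0$. ∎

## References

[1] T. Ayral, E. Cancès, F. M. Faulstich, L. Lin, and A. Negre. A quadratic Grassmann manifold optimization problem arising from quantum embedding methods. arXiv:2603.17080, 2026.

[2] R. Baptista, Y. Marzouk, and O. Zahm. Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective. arXiv:2207.08670, 2022.

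[3] M. Calvo and J. M. Oller. A distance between multivariate normal distributions based in an embedding into the Siegel group. *J. Multivariate Anal.*, 35:223–242, 1990.

[4] G. Carere and H. C. Lie. Optimal low-rank posterior mean and distribution approximation in linear Gaussian inverse problems on Hilbert spaces. arXiv:2503.24209, 2025.

[5] B. Chen and J. Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827, 2024.

[6] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1:237–267, 1976.

[7] L. Giraldi, O. P. Le Maître, I. Hoteit, and O. M. Knio. Optimal projection of observations in a Bayesian setting. *Comput. Statist. Data Anal.*, 124:252–276, 2018. arXiv:1709.06606.

[8] G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Rev.*, 15:318–334, 1973.

[9] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

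[10] J. Kovač-Striko and K. Veselić. Trace minimization and definiteness of symmetric pencils. *Linear Algebra Appl.*, 216:139–158, 1995.

[11] Z. Lai, L.-H. Lim, and K. Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377, 2024.

[12] X. Liang, R.-C. Li, and Z. Bai. Trace minimization principles for positive semi-definite pencils. *Linear Algebra Appl.*, 438:3085–3106, 2013.

[13] M. T. C. Li, T. Cui, F. Li, Y. Marzouk, and O. Zahm. Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities. arXiv:2406.13036, 2024.

[14] A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio, and Y. Marzouk. Optimal low-rank approximations of Bayesian linear inverse problems. *SIAM J. Sci. Comput.*, 37:A2451–A2487, 2015.

[15] J. Wenger, K. Wu, P. Hennig, J. R. Gardner, G. Pleiss, and J. P. Cunningham. Computation-aware Gaussian processes: model selection and linear-time inference. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2411.01036.

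[16] O. Zahm, T. Cui, K. Law, A. Spantini, and Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.*, 91:1789–1835, 2022.
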